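# How Long a Step Can a Runge-Kutta Optimizer Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for the longest step at which an explicit Runge-Kutta method converges on every $\beta$-smooth convex function, with no requirement that any quantity decrease. For two stages the threshold is exactly $6/\beta$. For $s$ stages and any fixed order, it is asymptotically half the threshold for quadratics. The upper bound follows from a Bernstein-Walsh inequality: the stability polynomial of a convergent method has effective degree at most $s/\sqrt2$, whatever its tableau. As a consequence, Runge-Kutta-Chebyshev Descent diverges exponentially on some smooth strongly convex functions.

## 1 Introduction

An explicit Runge-Kutta method applied to the gradient flow $\dot x=-\nabla f(x)$ is an optimizer that spends $s$ gradients to advance by a time $\eta$. Singhal [1] studies two-stage optimizers of this kind, and states that Heun's Method converges with $\eta=4/(\alpha+\beta)$, twice the usual step of Gradient Descent. This fails on $f(x)=\beta x^2/2$, where a step multiplies $x$ by $1-z+z^2/2$ with $z=\eta\beta>2$. But it raises a question: how long a step can extra stages buy, if all we require is convergence?

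For quadratics this is the classical problem of optimal stability polynomials, whose answer at order one is $2s^2/\beta$ [2]. For general functions, the known guarantees prescribe a decreasing quantity. Humphries and Stuart [3] prove that $f$ decreases for small steps. Sanz-Serna and Zygalakis [4], following Dahlquist and Jeltsch, give a contractivity criterion that cannot hold beyond $2s/\beta$. Periodic long-step schedules [5] and restarted accelerated methods [6] are also Runge-Kutta schemes of order one, and the latter reach steps proportional to $s^2$. None of this limits a method that converges for some other reason.

We prove three results.

1. Heun's Method with its predictor shortened to $\eta/3$ converges for $\eta<6/\beta$, although it can increase $f$. No two-stage method converges on all smooth convex functions at $6/\beta$ (Theorem 1).
2. A scheme whose stability polynomial violates an explicit growth bound diverges exponentially on some strongly convex function (Theorem 2). Eftekhari et al. [7] suggested that the rate of their Chebyshev optimizer might hold for all smooth strongly convex functions. We show that it does not, for any tableau with that stability polynomial.
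3. For every order, the best step for convex functions is asymptotically half the best step for quadratics (Theorem 3).

The closest negative results we know concern particular momentum methods, such as the heavy-ball cycles of [8]. The factor $\sqrt2$ also appears in the rate of a momentum method of Van Scoy and Lessard [9]. Our upper bound uses performance estimation [10] and the triangular elimination of multipliers used by Grimmer, Jo and Park [11]. The new ingredient is an energy, built from those multipliers, that controls the scheme on quadratics with *complex* curvature.

## 2 Gradient Flow

For $0\le\alpha<\beta$, let $\mathcal S_{\alpha,\beta}$ be the class of $\beta$-smooth, $\alpha$-strongly convex functions on $\mathbb R^d$, with $d$ arbitrary. A discretization of the flow involves only triples $(y_i,g_i,f_i)$ of points, gradients and values. Given such triples, put

$$q_i=g_i-\alpha y_i,\qquad u_i=\beta y_i-g_i,$$

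$$Q_{ij}=f_i-f_j-\langle g_j,y_i-y_j\rangle-\frac\alpha2\|y_i-y_j\|^2-\frac{\|q_i-q_j\|^2}{2(\beta-\alpha)}.$$

With $F_i=(\beta-\alpha)(f_i-\frac\alpha2\|y_i\|^2)-\frac12\|q_i\|^2$, expansion gives

$$(\beta-\alpha)Q_{ij}=F_i-F_j+\langle q_j,u_j-u_i\rangle.\tag{1}$$

We need the interpolation theorem of [10] for possibly infinite families.

**Proposition 1.** *Triples taken from a function in $\mathcal S_{\alpha,\beta}$ satisfy $Q_{ij}\ge0$. Conversely, if a family of triples in $\mathbb R^d$ has all $Q_{ij}\ge0$, then some $f\in\mathcal S_{\alpha,\beta}$ has $\nabla f(y_i)=g_i$ for all $i$. Moreover, for $0<\epsilon<(\beta-\alpha)/2$,*

$$Q^{\alpha,\beta}_{ij}\ge Q^{\alpha+\epsilon,\beta-\epsilon}_{ij}+\frac\epsilon4\|y_i-y_j\|^2.\tag{2}$$

*Proof.* The first claim is the standard inequality for the $(\beta-\alpha)$-smooth convex function $f-\frac\alpha2\|\cdot\|^2$.

Conversely, by (1), the function $F(u)=\sup_j(F_j+\langle q_j,u-u_j\rangle)$ is closed, proper and convex, with $q_i\in\partial F(u_i)$. Its Moreau envelope $\tilde F$ is convex and $1$-smooth, with $\nabla\tilde F(u_i+q_i)=q_i$. Take $f(y)=\frac\alpha2\|y\|^2+\tilde F((\beta-\alpha)y)/(\beta-\alpha)$.

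Finally, let $c=(\alpha+\beta)/2$, $r=(\beta-\alpha)/2$ and $\Delta=y_i-y_j$. Then (2) follows from

$$Q_{ij}=f_i-f_j-\tfrac12\langle g_i+g_j,\Delta\rangle+\frac r4\|\Delta\|^2-\frac1{4r}\|g_i-g_j-c\Delta\|^2.\qquad\square$$

## 3 Integration Schemes

An explicit $s$-stage method has real coefficients $a_{ij},b_i$ with $\sum b_i=1$. It maps $x=x_k$ to $x_+=x_{k+1}$ by

$$y_i=x-\eta\sum_{j<i}a_{ij}g_j,\qquad g_i=\nabla f(y_i),\qquad x_+=x-\eta\sum_{i=1}^sb_ig_i.\tag{3}$$

Order means classical order for smooth autonomous systems. A *scheme* is a method together with a step $\eta>0$.

Call a scheme *safe* if $\nabla f(x_k)\to0$ for every $f\in\mathcal S_{0,1}$ that has a minimizer, and every $x_0$. Rescaling $f$ shows that a safe scheme stays safe when $\eta$ is decreased, and that the step $\eta/\beta$ works on $\mathcal S_{0,\beta}$. Define

$$\Gamma_p(s)=\sup\{\eta:\text{ some scheme with step }\eta,\text{ order}\ge p\text{ and at most }s\text{ stages is safe}\}.$$

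### Quadratic

When $\nabla f(x)=\lambda x$, a scheme gives $x_+=R(\lambda)x$, where the stability polynomial $R$ has degree at most $s$. Order $p$ implies $R(\lambda)=e^{-\eta\lambda}+O(\lambda^{p+1})$.

For $n\ge p$, let $\ell_p(n)$ be the largest $\ell$ for which a real polynomial $P(z)=e^z+O(z^{p+1})$ of degree at most $n$ has $|P|\le1$ on $[-\ell,0]$. Markov's inequality gives $\ell_p(n)\le\ell_1(n)=2n^2$. Also,

$$0\le\sum_{j=0}^p\frac{(-\lambda)^j}{j!}\le1-\frac\lambda2\qquad(0\le\lambda\le1),\tag{4}$$

so taking powers gives $\ell_p(n)\ge\lfloor n/p\rfloor$. The maximum is attained by compactness.

The next fact belongs to the classical theory of these polynomials [12, 13]. We include a proof.

**Proposition 2.** *A polynomial $P$ attaining $\ell=\ell_p(n)$ satisfies $P\ge1$ on $[0,\infty)$.*

*Proof.* The set $Z=\{z\in[-\ell,0):|P(z)|=1\}$ is finite and contains $-\ell$. Suppose $P$ changes sign fewer than $n-p$ times along $Z$. Then some polynomial $q$ of degree less than $n-p$ has $z^{p+1}qP<0$ on $Z$. For small $\epsilon>0$, we get $|P+\epsilon z^{p+1}q|<1$ on $[-\ell,0)$, using $P=1+z+O(z^2)$ near zero. This contradicts the maximality of $\ell$.

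On $Z$, the polynomial $P-P'$ has the sign of $P$, since $P'=0$ at interior points and $PP'\le0$ at $-\ell$. So it has $n-p$ negative zeros, in addition to a $p$-fold zero at the origin. Its nonzero coefficients therefore share one sign. The same holds for $P=\sum_{k\ge0}(P-P')^{(k)}$, and $P(0)=1$. $\square$

## 4 RK2 Legendre

Consider the scheme

$$x_{k+1}=x_k-\frac\eta2\Big(\nabla f(x_k)+\nabla f\big(x_k-\tfrac\eta3\nabla f(x_k)\big)\Big).\tag{5}$$

This is the two-stage, first-order Runge-Kutta-Legendre method of [14].

**Theorem 1.** *The scheme (5) is safe for every $\eta<6$. Every two-stage scheme with $\eta\ge6$ fails to be safe, already in dimension one. Hence $\Gamma_1(2)=6$, whereas $\ell_1(2)=8$.*

The scheme need not decrease $f$. Let $f(x)=x^2/2$ for $x\le1$ and $f(x)=x-\frac12$ for $x\ge1$. With $\eta=5.5$, it sends $3$ to $-2.5$ and raises $f$ from $2.5$ to $3.125$. What decreases instead is a quadratic form in the two gradients.

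Put $\psi=\eta f/6$, so that (5) reads $y=x-2g$ and $x'=x-3g-3q$, with $g=\nabla\psi(x)$ and $q=\nabla\psi(y)$. Primes denote the next step. Write

$$Q(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle-\tfrac12\|\nabla\psi(a)-\nabla\psi(b)\|^2.$$

**Lemma 1.** *Let $V=2\|g+q\|^2+\|q\|^2$. Then*

$$V-V'=\big[Q(x,y)+Q(y,y')+Q(y',x)\big]+2\big[Q(y,x')+Q(x',y')+Q(y',y)\big].$$

*Proof.* (Lemma 1) Function values cancel in each bracket. Substitute $x-y=2g$, $y-x'=g+3q$ and $x'-y'=2g'$. The two brackets become

$$2\|g\|^2-\|q\|^2-\|q'\|^2+2\langle g,q\rangle+2\langle g,g'\rangle-2\langle q,q'\rangle-2\langle g',q'\rangle,$$

$$2\|q\|^2-\|g'\|^2-\|q'\|^2+\langle g,q\rangle-\langle g,g'\rangle+\langle q,q'\rangle-\langle g',q'\rangle.$$

The first plus twice the second is $V-V'$. $\square$

*Proof.* (Theorem 1) Let $\eta<6$. Since $\psi$ is $\eta/6$-smooth,

$$Q(a,b)\ge\tfrac12(6/\eta-1)\|\nabla\psi(a)-\nabla\psi(b)\|^2.$$

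By Lemma 1, $V_k$ decreases to a limit $V_\infty$, while $g_k-q_k\to0$ and $q_k-g_{k+1}\to0$. Thus $\|g_k\|^2\to V_\infty/9$. By convexity,

$$\psi(x_k)-\psi(x_{k+1})\ge3\langle g_{k+1},g_k+q_k\rangle\to\tfrac23V_\infty.$$

As $\psi$ is bounded below, $V_\infty=0$. So the scheme is safe.

For the converse it suffices to take $\eta=6$. A two-stage scheme then has the form

$$y=x-af'(x),\qquad x'=x-(6-b)f'(x)-bf'(y),$$

with $R(\lambda)=1-6\lambda+ab\lambda^2$. If $ab\ge6$, then $R(6/(ab))=1$. If $ab\le9/2$, then $R(2/3)\le-1$. In both cases a quadratic is a counterexample.

Suppose now that $9/2<ab<6$. For $r\ge0$, let $f_r'(x)=\operatorname{sign}(x)\min\{1,(|x|-r)_+\}$. The function $f_r\in\mathcal S_{0,1}$ is even, so it suffices to find $x\ne0$ with $x'=-x$.

- If $a\le2$, use $f_0$ and $x=3$. Then $y\ge1$ and $x'=-3$.
- If $2<a\le3$, then $6-b>6-6/a\ge a+1$. Use $x=(6-b)/2$ and $r=x-1$. Then $|y|\le r$ and $x'=-x$.
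- If $a>3$, then $0<b<2$ and $a+b\ge2\sqrt{ab}>4$. Use $f_0$ and $x=3-b>1$. Then $y<-1$ and $x'=-x$. $\square$

## 5 RK with $s$ Stages

### 5.1 Strongly Convex

For $\phi\in\mathbb C$ and $t=|\operatorname{Im}\phi|$, define

$$\lambda(\phi)=\alpha+(\beta-\alpha)\sin^2\frac\phi2,\qquad M(t)=\cosh2t+\frac1{\sqrt2}\sinh2t.$$

If $|R|\le1$ on $[\alpha,\beta]$, the classical Bernstein-Walsh inequality gives $|R(\lambda(\phi))|^2\le(\cosh2t+\sinh2t)^s$. Stability on non-quadratic functions improves the second coefficient.

**Theorem 2.** *Let $0<\alpha<\beta$. Suppose an $s$-stage scheme violates*

$$|R(\lambda(\phi))|^2\le M(t)^s\tag{6}$$

*at some $\phi\in\mathbb C$. Then there are $\rho>1$, a function $f\in\mathcal S_{\alpha,\beta}$ on a finite-dimensional space, and a starting point such that $\|x_k-x^*\|=\rho^k$ for all $k\ge0$.*

**Lemma 2.** *If an $n$-stage scheme satisfies $\|x_+-x^*\|\le C\|x-x^*\|$ throughout $\mathcal S_{\alpha,\beta}$, then $|R(\lambda(\phi))|^2\le C^2M(t)^n$ for all $\phi\in\mathbb C$.*

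*Proof.* (Lemma 2) **Multipliers.** Fix $C'>C$. Put $x^*=0$ and adjoin the triple $(y_0,g_0,f_0)=(0,0,0)$. Treat $x,g_1,\dots,g_n$ as free vectors, and define $y_i$ and $x_+$ by the linear relations in (3). The quantities $Q_{ij}$ and $\|x_+\|^2-C'^2\|x\|^2$ are linear in the Gram matrix $G$ of the free vectors and in $f_1,\dots,f_n$.

They cannot all be nonnegative when $\operatorname{tr}G=1$. Indeed, by Proposition 1 the data would come from an actual step, which forces $x=0$ and then $G=0$. So the compact convex set of their values for $G\succeq0$, $\operatorname{tr}G=1$, $f_i=0$ misses a polyhedral cone, namely the nonnegative orthant plus the subspace generated by the $f_i$.

Strict separation gives a nonnegative combination of these quantities in which the $f_i$ cancel and which is negative for all such $G$. Testing on an actual step shows that the coefficient of $\|x_+\|^2-C'^2\|x\|^2$ is positive, and we normalize it to one. Now use (1), take $G$ of rank one, and add real and imaginary parts. This gives

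$$|x_+|^2\le C'^2|x|^2-\operatorname{Re}\sum_{i,j=0}^n\mu_{ij}\bar q_j(u_j-u_i)\tag{7}$$

for all complex scalars $x,g_1,\dots,g_n$. Here $\mu_{ij}\ge0$, and the cancellation says that $\mu$ is a circulation: $\sum_j\mu_{ij}=\sum_j\mu_{ji}$ for every $i$.

We use $x,q_1,\dots,q_n$ as coordinates. Then $y_k$ depends only on $x,q_1,\dots,q_{k-1}$, and $u_k=(\beta-\alpha)y_k-q_k$.

**Elimination.** Put $\mu^n=\mu$. Given a circulation $\mu^k$ on $\{0,\dots,k\}$, set

$$D=\sum_{i<k}\mu^k_{ik}=\sum_{j<k}\mu^k_{kj},\qquad\mu^{k-1}_{ij}=\mu^k_{ij}+\frac{\mu^k_{ik}\mu^k_{kj}}D\quad(i,j<k).$$

This is again a circulation. If $D=0$, we simply delete node $k$, and none of the forms below changes. Otherwise, for a sequence $v$, write

$$v^{\rm in}=\frac1D\sum_{i<k}\mu^k_{ik}v_i,\qquad v^{\rm out}=\frac1D\sum_{j<k}\mu^k_{kj}v_j.$$

The forms $B_k(q,u)=\sum_{i,j\le k}\mu^k_{ij}\bar q_j(u_j-u_i)$ satisfy $B_0=0$ and

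$$B_k(q,u)-B_{k-1}(q,u)=D\,\overline{(q_k-q^{\rm out})}\,(u_k-u^{\rm in}).\tag{8}$$

Define

$$K_k=C'^2|x|^2-\operatorname{Re}B_k(q,u),\qquad E_k=\operatorname{Re}B_k(u,u)=\frac12\sum_{i,j\le k}\mu^k_{ij}|u_i-u_j|^2.$$

Put $z=q_k-q^{\rm out}$. Then $u_k-u^{\rm in}=c-z$, where $c$ depends only on $x,q_1,\dots,q_{k-1}$. By (8),

$$K_k=K_{k-1}+D|z|^2-D\operatorname{Re}(\bar zc).$$

By (7), $K_n\ge0$ for all values of the coordinates. Choosing $z=c/2$ and inducting backwards gives the first inequality in

$$K_{k-1}\ge\frac D4|c|^2,\qquad E_{k-1}\ge\frac D2|u^{\rm in}-u^{\rm out}|^2.\tag{9}$$

The second follows from $\mu^{k-1}_{ij}\ge\mu^k_{ik}\mu^k_{kj}/D$ and Jensen's inequality.

**Energy.** Evaluate these forms on the complex trajectory $x=1$, $g_i=\lambda(\phi)y_i$. By continuity we may assume $\lambda(\phi)\ne\beta$. Then $q_i=w^2u_i$ for all $i\ge0$, where $w=\tan(\phi/2)$, and

$$\frac{|\operatorname{Im}w|}{|1+w^2|}=\frac{\sinh t}2,\qquad\frac{1+|w|^2}{|1+w^2|}=\cosh t.\tag{10}$$

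Let $H_k=K_k+|w|^2E_k$. Put $a=u_k-u^{\rm in}$, $b=u_k-u^{\rm out}$ and $e=w(b-a)$. Since $c=a+w^2b$, we have

$$(1+w^2)a=c-we,\qquad(1+w^2)wb=wc+e.$$

Applying (8) to both forms gives

$$\begin{aligned}H_k-H_{k-1}&=D\operatorname{Re}\big[(w-\bar w)\,a\,\overline{wb}\,\big]\\&=\frac{2D\operatorname{Im}w}{|1+w^2|^2}\Big[(|c|^2+|e|^2)\operatorname{Im}w-(1+|w|^2)\operatorname{Im}(c\bar e)\Big].\end{aligned}$$

By (9), $D(|c|^2/4+|e|^2/2)\le H_{k-1}$. Hence $D(|c|^2+|e|^2)\le4H_{k-1}$ and $D|c||e|\le\sqrt2H_{k-1}$. With (10), this yields

$$H_k\le\big(1+2\sinh^2t+\sqrt2\sinh t\cosh t\big)H_{k-1}=M(t)H_{k-1}.$$

Finally, $H_0=C'^2$ and $|R(\lambda(\phi))|^2\le K_n\le H_n$. Let $C'\downarrow C$. $\square$

The worst function for $k$ steps may depend on $k$. The next lemma produces a single function. Results in a similar spirit for Lur'e systems appear in [15].

**Lemma 3.** *Fix a scheme and $0<\epsilon<(\beta-\alpha)/2$. Let $C_k$ be the supremum of $\|x_k-x^*\|/\|x_0-x^*\|$ over $\mathcal S_{\alpha+\epsilon,\beta-\epsilon}$. Then $\rho=\lim C_k^{1/k}$ exists. If $\rho>1$, some finite-dimensional $f\in\mathcal S_{\alpha,\beta}$ has an orbit with $\|x_k-x^*\|=\rho^k$.*

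*Proof.* (Lemma 3) The $C_k$ are finite and submultiplicative, so the limit exists. Normalize $x^*=0$ and $f(0)=0$. For $r>\rho$, let $S(r)<\infty$ be the supremum of $\sum_kr^{-2k}\|x_k\|^2/\|x_0\|^2$ over orbits in the smaller class. As in Datko's stability argument, the sums $V_k=\sum_{j\ge0}r^{-2j}\|x_{k+j}\|^2$ satisfy

$$V_{k+1}=r^2(V_k-\|x_k\|^2)\le r^2(1-1/S(r))V_k.$$

So $\rho^2\le r^2(1-1/S(r))$, and $S(r)\to\infty$ as $r\downarrow\rho$. The class is invariant under $f\mapsto c^2f(\cdot/c)$. We can therefore choose a sequence $r\downarrow\rho$ and corresponding orbits with

$$\sum_kr^{-2k}\|x_k\|^2=1,\qquad\|x_0\|\to0.$$

Stack the shifts of each orbit. That is, replace each stage point or gradient $z_l$ of step $l$ by the square-summable sequence $Z_l=(r^{-k}z_{l+k})_{k\ge0}$, and each stage value $f_l$ by $\sum_kr^{-2k}f_{l+k}$. The stacked data satisfy the linear relations (3). Together with the zero triple, they also satisfy all the inequalities $Q^{\alpha+\epsilon,\beta-\epsilon}\ge0$, by summation.

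Stage vectors are $O(\|x_l\|)$ and stage values are $O(\|x_l\|^2)$, uniformly over the class. So the stacked data are bounded for each $l$. Along a subsequence all inner products and values converge. The limits are realized in a Hilbert space, with the same relations and inequalities. For any two stacked sequences,

$$\langle Z_{l+1},Z'_{l'+1}\rangle=r^2\big(\langle Z_l,Z'_{l'}\rangle-\langle z_l,z'_{l'}\rangle\big),$$

and the last term tends to zero. Thus, in the limit, advancing one step multiplies every inner product by $\rho^2$. The same holds for the values. The starting point has norm one.

Fix $N\ge1$, and let $W$ be the finite-dimensional span of the limit vectors of steps $0,\dots,N$. The map $Z_l\mapsto\rho^{-1}Z_{l+1}$, for $l<N$, preserves inner products. It therefore extends to an orthogonal map $U$ of $W$. Let $(y_i,g_i,f_i)$ be the limit triples of step $0$, and consider

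$$(\rho^lU^ly_i,\ \rho^lU^lg_i,\ \rho^{2l}f_i),\qquad l\ge0.$$

These satisfy the linear relations (3). They satisfy $Q^{\alpha,\beta}\ge0$ against the zero triple, and between steps at most $N$ apart.

For steps further apart, rescale and rotate so that the later triple is $(y_i,g_i,f_i)$. The earlier one is then $O(\rho^{-N})$, uniformly in $U$. If $y_i\ne0$, both inequalities against the zero triple are strict by (2), so they survive this perturbation once $N$ is large. If $y_i=0$, those two inequalities force $g_i=0$ and $f_i=0$, a case already covered.

Proposition 1 now gives the required function on $W$. $\square$

*Proof.* (Theorem 2) Suppose no such orbit exists. By Lemma 3, $\lim C_k^{1/k}\le1$ for every $\epsilon$. Now $k$ steps form a $ks$-stage scheme with polynomial $R^k$. Apply Lemma 2 to it on $\mathcal S_{\alpha+\epsilon,\beta-\epsilon}$ and take $k$-th roots. Letting $k\to\infty$ and then $\epsilon\to0$ gives (6). $\square$

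**Corollary 1.** *Write $R(\lambda(\phi))=\sum_{j=0}^sc_j\cos j\phi$. If (6) holds for all $\phi$, then*

$$|c_j|\le2\exp\Big(-\frac{(j-s/\sqrt2)^2}{2s}\Big)\quad\text{for }j\ge\frac s{\sqrt2},\qquad\text{and}\qquad|c_s|\le2\cos^s\frac\pi8.$$

*Proof.* Integration along $\operatorname{Im}\phi=-t$ gives $|c_j|\le2e^{-jt}M(t)^{s/2}$. The function $m=M'/M$ satisfies $m(0)=\sqrt2$ and $m'=4-m^2$, so $m'\le2$ for $t\ge0$. Hence $\log M(t)\le\sqrt2t+t^2$. Take $t=(j-s/\sqrt2)/s$ for the first bound. For the second, let $t\to\infty$ and use $e^{-2t}M(t)\to\cos^2(\pi/8)$. $\square$

Let $T_s$ be the Chebyshev polynomial and $\kappa=\beta/\alpha$. Runge-Kutta-Chebyshev Descent [7], with damping $\gamma>0$, has

$$s=\Big\lceil\sqrt{(\kappa-1)\gamma/2}\Big\rceil,\qquad R(\lambda)=\frac{T_s\big(1-\gamma(\lambda-\alpha)/(\alpha s^2)\big)}{T_s(1+\gamma/s^2)}.$$

**Corollary 2.** *For each $\gamma>0$ and all large $\kappa$, every $s$-stage scheme with this polynomial diverges exponentially on some $f\in\mathcal S_{\alpha,\beta}$. For the value $\gamma=1.17$ used in [7], $\kappa\ge5000$ suffices.*

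*Proof.* We have $c_s=r^s/T_s(1+\gamma/s^2)$, where $r=\gamma(\kappa-1)/(2s^2)>(1-1/s)^2$. Also $T_s(1+\gamma/s^2)\le\cosh\sqrt{2\gamma}$. So $c_s\ge1/(16\cosh\sqrt{2\gamma})$ for $s\ge2$. This exceeds $2\cos^s(\pi/8)$ for large $s$, and Theorem 2 applies. When $\gamma=1.17$ it does so for $s\ge55$, which holds if $\kappa\ge5000$. $\square$

### 5.2 Convex

**Theorem 3.** *For every fixed order $p\ge1$,*

$$\lim_{s\to\infty}\frac{\Gamma_p(s)}{\ell_p(s)}=\frac12.$$

*In particular, $\Gamma_1(s)=(1+o(1))s^2$.*

The upper bound comes from Corollary 1. For the lower bound, take unit vectors $v_1,\dots,v_N\in\mathbb R^2$, put $v_0=v_{N+1}=0$, and define the $(N+1)$-stage scheme

$$y_0=x,\qquad y_{i+1}=y_i-g_i-2\sum_{j\le i}\langle v_{i+1},v_j\rangle g_j,\qquad x_+=y_{N+1},\tag{11}$$

where $g_i=\nabla f(y_i)$. For constant $v_i$ this is an undamped relative of the method of [6], and a discrete form of Hamiltonian flow with velocity resets [16].

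**Lemma 4.** *For $f\in\mathcal S_{0,1}$ and any vector $e$, the scheme (11) satisfies*

$$f(x_++e)\le f(x)-\tfrac12\|\nabla f(x)\|^2+\|e\|^2.$$

*Proof.* (Lemma 4) The inequality $Q_{i,i+1}\ge0$ reads

$$f(y_i)-f(y_{i+1})\ge\tfrac12\|g_i\|^2+\tfrac12\|g_{i+1}\|^2+2\sum_{j\le i}\langle v_{i+1},v_j\rangle\langle g_{i+1},g_j\rangle.$$

The right sides sum to $\frac12\|g_0\|^2+\frac12\|g_{N+1}\|^2+\|\sum_iv_i\otimes g_i\|^2$. Smoothness also gives $f(x_++e)\le f(x_+)+\frac12\|g_{N+1}\|^2+\|e\|^2$. $\square$

The directions $v_i$ let us prescribe the stability polynomial. The degree reduction below is the one used in quantum signal processing [17].

**Lemma 5.** *Let $T$ be a real even trigonometric polynomial of degree at most $N$, with $T(0)=1$. Suppose $1-T^2$ is a sum of squares of two real odd trigonometric polynomials. Then there are schemes of the form (11), with at most $Nm+1$ stages, whose polynomials satisfy*

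$$R_m\big(\theta^2/(2m^2)\big)\to T(\theta)\qquad(m\to\infty)$$

*locally uniformly on $\mathbb C$.*

*Proof.* (Lemma 5) By assumption, $\xi=(T,S)$ has unit length for some odd $\mathbb R^2$-valued trigonometric polynomial $S$, necessarily of degree at most $N$. For $d\in\mathbb R^2$, let $J_d(y,W)=(-\langle d,W\rangle,yd)$. We may assume that $\xi$ has degree exactly $N$. We claim that there are unit vectors $d_k$ with

$$\xi(\theta)=e^{\theta J_{d_N}}\cdots e^{\theta J_{d_1}}(1,0).$$

This is clear for $N=0$. Otherwise, let the top terms of $T$ and $S$ be $a\cos N\theta$ and $b\sin N\theta$. Unit length forces $|a|=\|b\|\ne0$. Put $d=b/a$ and write $S=S_1d+S_2d^\perp$, so that $S_2$ has degree less than $N$.

The function $\zeta=T+iS_1=\sum_j\zeta_je^{ij\theta}$ has real coefficients, with $\zeta_N=a$ and $\zeta_{-N}=0$. Comparing frequency $2N-1$ in $|\zeta|^2=1-S_2^2$ gives $\zeta_{1-N}=0$. Applying $e^{-\theta J_d}$ multiplies $\zeta$ by $e^{-i\theta}$ and fixes $S_2$. This lowers the degree while preserving the length, the parities and the value at zero. The claim follows by induction.

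Now take $v_i=d_k$ for $(k-1)m<i\le km$. For $\lambda=\theta^2/(2m^2)$, $g_i=\lambda y_i$ and $W_i=\frac\theta m\sum_{j\le i}y_jv_j$, the scheme becomes

$$y_{i+1}=(1-\lambda)y_i-\tfrac\theta m\langle v_{i+1},W_i\rangle,\qquad W_{i+1}=W_i+\tfrac\theta my_{i+1}v_{i+1}.$$

Each update has matrix $I+\frac\theta mJ_{v_{i+1}}+O(m^{-2})$. So the $k$-th block of $m$ updates converges to $e^{\theta J_{d_k}}$, and the final update converges to $I$. $\square$

It remains to pass from linear order to classical order. We use rooted trees $\tau$ and their elementary differentials $F(\tau)$, as in [18].

**Lemma 6.** *Suppose a scheme has $R(\lambda)=e^{-\eta\lambda}+O(\lambda^{p+1})$. By adding a number of stages that depends only on $p$, we can give it order $p$ while changing $x_+$ by at most $\frac12\|\nabla f(x)\|$, for all $f\in\mathcal S_{0,1}$.*

*Proof.* (Lemma 6) For a smooth field $X$ and a variable step $h$, the local error is

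$$\sum_{|\tau|\le p}c_\tau h^{|\tau|}F(\tau)(x)+O(h^{p+1}).$$

The hypothesis says that $c_\tau=0$ for paths, so only trees with at least two leaves remain.

For each $|\tau|\le p$ there is an explicit Runge-Kutta increment, with unrestricted weight sum, of the form

$$\Delta_\tau=h^{|\tau|}F(\tau)(x)+O(h^{p+1}).$$

This is Butcher's independence of elementary weights, and it can be seen by induction. Start with $hX(x)$. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_r$, then $hX(x+\sum_it_i\Delta_{\tau_i})$ is, up to $O(h^{p+1})$, a polynomial of degree less than $p$ in the $t_i$. Its $t_1\cdots t_r$ coefficient has the required expansion, and is a fixed linear combination of finitely many of its values.

Let $\tau$ have $l\ge2$ leaves. Apply $\Delta_\tau$ to the field $X_K(y)=X(y)+(K-1)X(x)$. The result is still an explicit Runge-Kutta increment for $X$, and $F(\tau)(x)$ is multiplied by $K^l$. So adding $-c_\tau K^{-l}\Delta_\tau[X_K]$ to the output cancels the error term of $\tau$, and changes no other term of order at most $p$.

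For $X=-\nabla f$, the field $X_K$ is $1$-Lipschitz and $X_K(x)=KX(x)$. At $h=\eta$, induction over the stages gives $\|\Delta_\tau[X_K]\|\le AK\|\nabla f(x)\|$, with $A$ independent of $K$, $f$ and $x$. The total correction is therefore $O(1/K)\|\nabla f(x)\|$. Take $K$ large. $\square$

*Proof.* (Theorem 3) **Upper bound.** Take a safe scheme with $s$ stages, order $p$ and step $\eta$, where $s$ is large. Theorem 2 gives (6) for $\beta=1$ and every $\alpha\in(0,1)$, hence also for $\alpha=0$. In particular $|R|\le1$ on $[0,1]$, and $R(\lambda)=\sum_jc_jT_j(1-2\lambda)$ with $c_j$ as in Corollary 1.

Let $n_s=\lceil s/\sqrt2+K\sqrt{s\log s}\,\rceil$, and let $A$ be the part of this sum with $j>n_s$. On $[0,1]$, Corollary 1 and Markov's inequality give

$$|A|\le2s^{1-K^2/2},\qquad|A^{(p+1)}|\le(2s^2)^{p+1}\cdot2s^{1-K^2/2}\le\tfrac12,$$

for a suitable $K$ depending only on $p$. Subtract from $A$ its Taylor polynomial of degree $p$ at zero, and call the remainder $A_1$. Then $R-A_1$ has degree at most $n_s$, equals $e^{-\eta\lambda}+O(\lambda^{p+1})$, and has modulus at most $1+\lambda/2$ on $[0,1]$.

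Its product with the polynomial in (4) is bounded by one on $[0,1]$ and equals $e^{-(\eta+1)\lambda}+O(\lambda^{p+1})$. Hence

$$\Gamma_p(s)\le\ell_p(n_s+p),\qquad n_s\sim s/\sqrt2.\tag{12}$$

**Lower bound.** Let $P$ attain $\ell=\ell_p(n)$, and put $T(\theta)=P(-\ell\sin^2\theta)$. By Proposition 2, $1-P(z)^2=-zY(z)$ with $Y\ge0$ on $[-\ell,\infty)$. So the polynomial $\ell Y(\ell(c^2-1))$ is nonnegative for all real $c$, and is a sum of two squares $A(c)^2+B(c)^2$. Thus

$$1-T(\theta)^2=\big(\sin\theta\,A(\cos\theta)\big)^2+\big(\sin\theta\,B(\cos\theta)\big)^2.$$

Lemma 5 gives a main scheme with at most $2nm+1$ stages. In the variable $\sigma=2\ell m^2\lambda$, its polynomial $R_m$ converges as $m\to\infty$ to

$$T\big(\sqrt{\sigma/\ell}\big)=\exp\big(-\ell\sin^2\sqrt{\sigma/\ell}\big)+O(\sigma^{p+1}).$$

As $n\to\infty$, the Taylor coefficients of this limit through degree $p$ tend to those of $e^{-\sigma}$. We now make the match exact.

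Let $t_0,\dots,t_p$ be the positive nodes of the $(2p+2)$-point Gauss rule for the centered normal law of variance $2$. Let $\pi_i^0>0$ be twice their weights. Then

$$\sum_i\pi_i^0\cos(t_i\sqrt\sigma)=e^{-\sigma}+O(\sigma^{p+1}).$$

Fix $\epsilon>0$. Lemma 5 with $T=\cos\theta$ gives auxiliary schemes, with $\lceil\epsilon t_im\sqrt\ell\,\rceil+1$ stages, whose polynomials $R_{m,i}$ converge to $\cos(\epsilon t_i\sqrt\sigma)$. Consider the $p+1$ linear equations for $\pi_0,\dots,\pi_p$ expressed by

$$R_m\sum_i\pi_iR_{m,i}=e^{-(1+\epsilon^2)\sigma}+O(\sigma^{p+1}).$$

Let $m\to\infty$ and then $n\to\infty$. The limiting system is equivalent to a Vandermonde system in the $t_i^2$. It is therefore nonsingular, and its solution is $\pi^0$. So for $n\ge n_0(\epsilon)$ and all sufficiently large $m$ there is a positive solution. Setting $\sigma=0$ shows that $\sum_i\pi_i=1$.

Run the main scheme from $x$, run each auxiliary scheme from its output to get $z_i$, and return $\sum_i\pi_iz_i$. This scheme satisfies the hypothesis of Lemma 6 with $\eta=2(1+\epsilon^2)\ell m^2$. Let $e$ be the correction from that lemma. Convexity and two applications of Lemma 4 give

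$$f\Big(\sum_i\pi_iz_i+e\Big)\le\sum_i\pi_if(z_i+e)\le f(x)-\tfrac12\|\nabla f(x)\|^2+\|e\|^2\le f(x)-\tfrac14\|\nabla f(x)\|^2.$$

So the corrected scheme is safe and has order $p$. Since $\ell\le2n^2$, it has at most $2nm(1+K_p\epsilon)+K_p$ stages, where $K_p$ depends only on $p$. Letting $m\to\infty$ gives

$$\liminf_{s\to\infty}\frac{\Gamma_p(s)}{s^2}\ge\frac{\ell_p(n)}{2n^2(1+K_p\epsilon)^2}>0\qquad(n\ge n_0(\epsilon)).\tag{13}$$

By (13), $2\liminf\Gamma_p(s)/s^2\ge\limsup\ell_p(n)/n^2$. By (12) and the monotonicity of $\ell_p$,

$$2\liminf\frac{\Gamma_p(s)}{s^2}\le\liminf\frac{\ell_p(n)}{n^2},\qquad2\limsup\frac{\Gamma_p(s)}{s^2}\le\limsup\frac{\ell_p(n)}{n^2}.$$

All four quantities are therefore equal and positive, which proves the theorem. $\square$

## 6 Conclusion

A second stage can triple the admissible step of Gradient Descent, and cannot do more. With many stages, passing from quadratics to all smooth convex functions costs a factor of two in the step at every order, however convergence is proved.

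We have not determined $\Gamma_1(s)$ exactly for $s\ge3$, and Theorem 2 gives no bound on the dimension of its counterexample. The corrections in Lemma 6 use large coefficients, so the high-order schemes establish the threshold but are not proposed as practical integrators.
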